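# On the higher conjugates of sums, maxima and compositions of convex functions in normed vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The second conjugate of a proper lower semicontinuous convex function on a normed vector space is a function of the same kind on the bidual, so the operation can be iterated transfinitely. We determine the stages at which the formulas for the biconjugate of a sum, a maximum or a composition with a continuous linear operator can first fail, assuming that the resulting function is proper. The first failure, if there is one, occurs at a countable successor ordinal. All these ordinals occur in every Banach space containing $c_0$ or $\ell_1$. All positive integers occur in every nonreflexive Banach space, and there is such a space in which nothing else occurs. In the James space the least infinite ordinal that occurs is $\omega^2+2$.

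**Keywords** Biconjugate · Convex function · Extreme point · James space · Maximum of convex functions · Sum of convex functions · Transfinite dual

**Mathematics Subject Classification** 46N10 · 46B10 · 49N15

## 1 Introduction

Let $X$ be a real normed vector space and $\Gamma(X)$ the class of proper lower semicontinuous (lsc) convex functions on $X$. Iterating the passage from $f\in\Gamma(X)$ to $f^{**}\in\Gamma(X^{**})$, with unions at limit ordinals, gives functions $f^{[\alpha]}$ on spaces $X^{[\alpha]}$. Thus $f^{[1]}=f^{**}$ and $f^{[2]}=f^{****}$. Consider the formulas

$$(f+g)^{[\alpha]}=f^{[\alpha]}+g^{[\alpha]},\tag{1}$$

$$(f\vee g)^{[\alpha]}=f^{[\alpha]}\vee g^{[\alpha]},\tag{2}$$

$$(h\circ A)^{[\alpha]}=h^{[\alpha]}\circ A^{[\alpha]}.\tag{3}$$

Here and below, $f,g\in\Gamma(X)$ satisfy $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$. In (3), $A$ is a continuous linear operator from $X$ into a normed space $Y$, and $h\in\Gamma(Y)$ satisfies $\operatorname{dom}h\cap\operatorname{Im}A\ne\emptyset$.

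The case $\alpha=1$ goes back to Rockafellar [16] and to Fitzpatrick and Simons [8]. Zălinescu [19] obtains all three formulas under continuity or interiority conditions and characterizes their validity. He also shows that (1) fails for some pair in every nonreflexive space [18]. Further criteria, and formulas for countable suprema, are due to Correa, Hantoute and López [4, 5]. We have not seen the case $\alpha\geq2$ considered.

Does a formula that is true for the second conjugate remain true for the higher ones? If not, how far must it be checked? For given data, call the least $\alpha$ at which the formula fails, when there is one, its *order*. We prove the following for each of (1)–(3).

- In every normed space, every order is a countable successor ordinal (Sect. 3).
- In every nonreflexive Banach space, every positive integer is an order (Sect. 4).
- In every Banach space containing $c_0$ or $\ell_1$, every countable successor ordinal is an order (Sect. 5).
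- There is a nonreflexive Banach space in which all orders are finite (Sect. 6).
- In the James space, the least infinite order is $\omega^2+2$ (Sect. 7).

So we know exactly which ordinals are orders in some nonreflexive Banach space, and which are orders in all of them. In all the examples, one closed convex set and one closed hyperplane suffice.

Dutta and Rao [7] constructed a space whose unit vectors are extreme in the ball of the second dual but not in that of the fourth. We show that in $c_0$ a single extreme point can disappear at any prescribed countable successor stage $\geq2$. Countable ordinals also arise for weak* derived sets of convex sets [13, 17]. That iteration takes place inside one dual space and defines a different index.

## 2 Notation and preliminary results

We write $B_X$ for the closed unit ball, $\Gamma_L(X)$ for the class of real Lipschitz convex functions, and $\square$ for infimal convolution. The indicator and distance functions of a set $C$ are $\iota_C$ and $d_C$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{1,2,\dots\}$.

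Set $X^{[0]}:=X$ and $X^{[\alpha+1]}:=(X^{[\alpha]})^{**}$, identifying each space with its canonical image in the next. For limit $\lambda$ set $X^{[\lambda]}:=\bigcup_{\alpha<\lambda}X^{[\alpha]}$. We do not complete this union, which makes no difference to the spaces at successor stages. Define $f^{[\alpha]}$ and $A^{[\alpha]}$ by the same recursion, using biconjugates and second adjoints. For a nonempty convex set $C$, define $C^{[\alpha]}$ by starting from $\overline C$ and taking $w^*$-closures at successor stages.

The recursion can be started at any $X^{[\gamma]}$. We omit the superscript on linear operators and affine functions. For a bounded sequence $(x_n)$ in $X^{[\gamma]}$, $\operatorname{Lim}_{\gamma+1}x_n$ denotes its $w^*$-limit along $\mathcal U$ in $X^{[\gamma+1]}$.

The following facts are standard for $\alpha=1$ and extend by induction. The function $f^{[\alpha]}$ extends $f^{[\gamma]}$ for $\gamma<\alpha$. The map $f\mapsto f^{[\alpha]}$ preserves inequalities, Lipschitz constants, translations and positive multiples, and takes the norm to the norm. Moreover,
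$$(\iota_{\overline C})^{[\alpha]}=\iota_{C^{[\alpha]}},\qquad(\operatorname{epi}f)^{[\alpha]}=\operatorname{epi}f^{[\alpha]}.$$
We have $f^{[\alpha]}\in\Gamma(X^{[\alpha]})$ at limit stages too, because continuous affine minorants from earlier stages extend to continuous affine minorants.

**Lemma 1** *Let $f\in\Gamma(X)$.*

(i) *If $g$ and $h$ are Lipschitz, then (1)–(3) hold for every $\alpha$.*

(ii) *If $f$ has an affine minorant with Lipschitz constant less than $m$, then $(f\square m\|\cdot\|)^{[\alpha]}=f^{[\alpha]}\square m\|\cdot\|$. In particular, $f^{[\alpha]}=\sup_m(f\square m\|\cdot\|)^{[\alpha]}$ and $(d_C)^{[\alpha]}=d_{C^{[\alpha]}}$.*

(iii) *If $g\in\Gamma_L(X)$, $K\subset X$ is convex and $z\in\overline K^{w^*}\subset X^{**}$, then $\inf_Kg\le g^{**}(z)\le\sup_Kg$.*

(iv) *If $g_1,\dots,g_n\in\Gamma_L(X)$, $z\in X^{**}$ and $\varepsilon>0$, there is $x\in X$ with $g_i(x)<g_i^{**}(z)+\varepsilon$ for all $i$.*

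(v) *Let $(x_n)\subset X$ be bounded. If $f(y+\sum_{j=1}^kb_jx_{n_j})\le c$ whenever $n_1>\dots>n_k\ge N$, then $f^{[k]}(y+\sum_{j=1}^kb_j\operatorname{Lim}_jx_n)\le c$.*

*Proof* For $\alpha=1$, assertion (i) is contained in [19, Props. 6, 7]. Assertion (ii) follows from [19, Prop. 4(ii)], which gives $(f_1\square f_2)^{**}=f_1^{**}\square f_2^{**}$ when $0$ is interior to $\operatorname{dom}f_1^*-\operatorname{dom}f_2^*$. Both assertions extend by induction.

In (iii), the first inequality follows by applying (i) to $g+\iota_{\overline K}$, and the second from $w^*$-lower semicontinuity. For (iv), the function $G:=\max_i(g_i-g_i^{**}(z))$ satisfies $G^{**}(z)=0$, so $\inf G\le0$. For (v), let $n_1,\dots,n_k$ tend to infinity along $\mathcal U$, in this order, at the stages $1,\dots,k$. □

We shall often use (i) as follows. An inequality between functions built from Lipschitz convex functions and operators by sums, maxima and compositions, valid on a convex set $C$, remains valid on $C^{[\alpha]}$.

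It is convenient to treat (1)–(3) together. For a nondecreasing sequence $(F_n)\subset\Gamma(X)$ with proper supremum $F$, consider

$$F^{[\alpha]}=\sup_nF_n^{[\alpha]}.\tag{4}$$

The inequality $\geq$ always holds. If (4) holds at $\alpha$, it holds at all earlier stages. If it holds below a limit ordinal, it holds at that ordinal. Hence the order of (4), when it exists, is a successor. Let $O(X)$ be the collection of orders of all such sequences on $X$.

**Lemma 2**

(i) *Every order of (1), (2) or (3) on $X$ belongs to $O(X)$.*

(ii) *Let $X_0$ be a closed subspace of codimension two in $X$, and let $\alpha\in O(X_0)$. Then $\alpha$ is the order of each of (1)–(3) for $f=h=\iota_C$, $g=\iota_H$ and $A$ a projection of $X$ onto $H$, where $C$ is a suitable closed convex set and $H$ a closed hyperplane.*

(iii) *If $X$ is a Banach space and $Y$ is isomorphic to a closed subspace or a quotient of $X$, then $O(Y)\subset O(X)$.*

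(iv) *If a sequence satisfies (4) at all finite stages but not at $\alpha$, then some equi-Lipschitz sequence has the same properties.*

*Proof* (i) Put $g_n:=g\square(n+n_0)\|\cdot\|$ with $n_0$ large, and define $h_n$ similarly. Take $F_n:=f+g_n$, $f\vee g_n$ or $h_n\circ A$. By Lemma 1, $\sup_nF_n^{[\beta]}$ is the right-hand side of the corresponding formula, for every $\beta$.

(ii) Identify $X$ with $X_0\times\mathbb R\times\mathbb R$. Let $(F_n)$ have order $\alpha$, and put $C_n:=\operatorname{epi}F_n$ and $\varphi:=\sum_n2^{-n}d_{C_n}$. If $v\in\operatorname{epi}F$, the remainder after $N$ terms lies between $0$ and $2^{-N}\|\cdot-v\|$. Lemma 1 therefore gives
$$\varphi^{[\beta]}=\sum_n2^{-n}d_{C_n^{[\beta]}}.\tag{5}$$
For $C:=\operatorname{epi}\varphi$ and $H:=X_0\times\mathbb R\times\{0\}$ we obtain
$$(C\cap H)^{[\beta]}=\operatorname{epi}F^{[\beta]}\times\{0\},\qquad C^{[\beta]}\cap H^{[\beta]}=\operatorname{epi}\big(\sup_nF_n^{[\beta]}\big)\times\{0\}.$$
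The two sides of (1) and (2) are the indicators of these sets. For the coordinate projection $A$, the two sides of (3) are the indicators of the same sets with $\{0\}$ replaced by $\mathbb R$.

(iii) Let $i:Y\to X$ be an inclusion, and let $if$ be the extension of $f\in\Gamma(Y)$ by $+\infty$. By [19, Prop. 4(i)] and induction, $(if)^{[\beta]}$ is the extension of $f^{[\beta]}$ by $+\infty$ along the isometric embedding $i^{[\beta]}$. So $(iF_n)$ has the same order as $(F_n)$.

If $Q:X\to Y$ is a quotient map, then $(f\circ Q)\square m\|\cdot\|=(f\square m\|\cdot\|)\circ Q$. Hence $(f\circ Q)^{[\beta]}=f^{[\beta]}\circ Q^{[\beta]}$ by Lemma 1. Since $Q^{[\beta]}$ is onto, $(F_n\circ Q)$ has the same order as $(F_n)$.

(iv) Put $G_n:=F_n\square m\|\cdot\|$ and $G:=F\square m\|\cdot\|$, with $m$ large. For $1\le k<\omega$ and $z\in X^{[k]}$, the functions $F_n^{[k]}+m\|z-\cdot\|$ have $w^*$-compact sublevel sets and increase to $F^{[k]}+m\|z-\cdot\|$. Their minima therefore converge, that is, $\sup_nG_n^{[k]}=G^{[k]}$. In particular $\sup_nG_n=G$. If (4) fails at $z\in X^{[\alpha]}$, then for $m$ large enough
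$$G^{[\alpha]}(z)>\sup_nF_n^{[\alpha]}(z)\ge\sup_nG_n^{[\alpha]}(z).\qquad\square$$

## 3 The order is countable

No separability assumption is needed in this section.

**Proposition 1** *Let $(f_j)_{j\geq1}\subset\Gamma_L(X)$ and $z\in X^{[\alpha]}$. Then there are $\beta<\omega_1$ and $z'\in X^{[\beta]}$ such that $f_j^{[\beta]}(z')=f_j^{[\alpha]}(z)$ for all $j$.*

*Proof* We may assume that $f_1$ is the norm. We omit the superscripts on $f_j$. For $\gamma<\alpha$, $e\in X^{[\gamma+1]}$ and $j,k\in\mathbb N$, fix a continuous affine minorant $a_{\gamma,e,j,k}$ of $f_j$ on $X^{[\gamma]}$ whose value at $e$ exceeds $f_j(e)-1/k$.

Let $P\subset X^{[\alpha]}$ be finite and not contained in $X$. The first stage containing $P$ is a successor $\gamma+1$. For every $n$ there is a linear map $R=R_{P,n}:\operatorname{span}P\to X^{[\gamma]}$ which fixes $\operatorname{span}P\cap X^{[\gamma]}$ and satisfies
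$$f_j(Re)<f_j(e)+\tfrac1n,\qquad a_{\gamma,e,j,k}(Re)>f_j(e)-\tfrac2k\qquad(e\in P,\ j,k\le n).\tag{6}$$
Indeed, choose a basis $e_1,\dots,e_r$ of a complement of $\operatorname{span}P\cap X^{[\gamma]}$ in $\operatorname{span}P$. The quantities $f_j(Re)$ and $-a_{\gamma,e,j,k}(Re)$ are Lipschitz convex functions of $(Re_1,\dots,Re_r)\in(X^{[\gamma]})^r$. Apply Lemma 1(iv) to them at the point $(e_1,\dots,e_r)$, with $\varepsilon=1/n$.

Choose a countable $\mathbb Q$-linear subspace $D\subset X^{[\alpha]}$ which contains $z$ and contains $R_{P,n}(P)$ for all such $P\subset D$ and all $n$. Put $D_\delta:=D\cap X^{[\delta]}$. We construct $\mathbb Q$-linear maps $T_\delta:D_\delta\to X^{[\omega_1]}$, for $\delta\le\alpha$, which extend one another and satisfy $f_j(T_\delta e)=f_j(e)$ for all $j$ and $e$. Then $z':=T_\alpha z$ is the required point.

Let $T_0$ be the inclusion, and take unions at limit ordinals. Suppose that $T_\gamma$ is given and $D_{\gamma+1}\ne D_\gamma$. Since $D_\gamma$ is countable, $T_\gamma(D_\gamma)\subset X^{[\beta]}$ for some $\beta<\omega_1$. Write $D_{\gamma+1}$ as an increasing union of finite sets $P_n\not\subset X^{[\gamma]}$, and put $R_n:=R_{P_n,n}$. For $e\in D_{\gamma+1}$, the vectors $T_\gamma R_ne$ are defined for large $n$, and they are bounded by (6) with $j=1$. Set
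$$T_{\gamma+1}e:=\operatorname{Lim}_{\beta+1}T_\gamma R_ne.$$
This map is $\mathbb Q$-linear and extends $T_\gamma$. By (6) and $w^*$-lower semicontinuity, $f_j(T_{\gamma+1}e)\le f_j(e)$.

For the converse, take $N\ge j,k$ with $e\in P_N$. Every rational convex combination $v$ of the vectors $R_ne$, $n\ge N$, belongs to $D_\gamma$. Hence
$$f_j(T_\gamma v)=f_j(v)\ge a_{\gamma,e,j,k}(v)>f_j(e)-2/k.$$
By continuity and Lemma 1(iii), $f_j(T_{\gamma+1}e)\ge f_j(e)-2/k$ for every $k$. □

Note that (6) is a convex form of the principle of local reflexivity (compare [1]). The choice of $D$ is a Löwenheim–Skolem argument.

**Proposition 2** *For every normed vector space $X$, each element of $O(X)$ is a countable successor ordinal. In particular, if one of (1)–(3) holds for all countable $\alpha$, then it holds for all $\alpha$.*

*Proof* Suppose that (4) fails at $z\in X^{[\alpha]}$. Apply Proposition 1 to the functions $F\square m\|\cdot\|$ and $F_n\square m\|\cdot\|$, for all $n$ and all large integers $m$. By Lemma 1(ii), (4) fails at $z'$. The last assertion follows from Lemma 2(i). □

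## 4 The finite orders

Let $s_n:=(1,\dots,1,0,0,\dots)$, with $n$ ones. We use James's criterion [10]: a Banach space $X$ is nonreflexive if and only if there are bounded sequences $(x_n)\subset X$ and $(x_p^*)\subset X^*$ with $\langle x_n,x_p^*\rangle=s_n(p)$ for all $n,p$.

**Proposition 3** *Let $X$ be a nonreflexive Banach space. Then every positive integer belongs to $O(X)$, and is the order of each of (1)–(3) for suitable data.*

*Proof* By Lemma 2(ii) it suffices to prove the first assertion. By Lemma 2(iii) we may assume that James's sequence $(x_n)$ spans a dense subspace. Then $Ax:=(\langle x,x_p^*\rangle)_p$ maps $X$ into $c_0$, and $Ax_n=s_n$. Put $z_j:=\operatorname{Lim}_jx_n$ and $u_j:=Az_j=\operatorname{Lim}_js_n$.

For order $1$, let $C_N:=\overline{\operatorname{conv}}(\{0\}\cup\{x_n\mid n\ge N\})$. On $C_N$ we have $\|x\|\le\langle x,x_N^*\rangle\sup_n\|x_n\|$, so $\bigcap_NC_N=\{0\}$. But $0\ne z_1\in\bigcap_NC_N^{[1]}$. Thus $(\iota_{C_N})$ has order $1$.

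Now fix $k\ge1$. We construct a sequence of order $k+1$.

*Step 1. Additional coordinates.* For $j\geq0$, denote by $w\mapsto w(\infty_j)$ the functional $w\mapsto\lim_{p\to\mathcal U}w(p)$ on $c_0^{[j]}$, and also its extensions to later stages. It vanishes on $c_0$, and for $j=0$ it is identically zero. We have $u_i(p)=1$ for $p\in\mathbb N$. Moreover, $u_i(\infty_j)$ equals $1$ for $i\le j$ and $0$ for $i>j$. Order the coordinates by
$$1<2<\dots<\infty_2<\infty_1<\infty_0.$$
A *tuple* is a sequence $p=(p_1\ge\dots\ge p_k)$ of coordinates. Put
$$a_p(w):=\tfrac12-\sum_{j\text{ odd}}(1-w(p_j))-\sum_{j\text{ even}}w(p_j).$$
On $c_0$, let $h$ be the supremum of the $a_p$ over tuples of integers. Let $h_N$ be the supremum over those with $p_k\le N$. These functions belong to $\Gamma_L(c_0)$, and $h_N\uparrow h$.

If the entries of $p$ lie in $\mathbb N\cup\{\infty_0,\dots,\infty_r\}$, then
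$$a_p\le h^{[r]},\qquad\text{and}\qquad a_p\le h_N^{[r]}\ \text{ if }p_k\le N.\tag{7}$$
This follows by induction on $r$: replace the entries $\infty_r$ by a large integer $q$, and let $q\to\mathcal U$ at stage $r$.

Conversely, for $w=y+\sum_{j=1}^kb_ju_j$ with $y\in c_0$, we have
$$h^{[k]}(w)\le\mu:=\sup\big\{a_p(w)\mid p\text{ has entries in }\mathbb N\cup\{\infty_0,\dots,\infty_{k-1}\}\big\}.\tag{8}$$
To see this, let $\infty=n_0>n_1>\dots>n_k\ge N$ and $v:=y+\sum_jb_js_{n_j}$. Define $\pi(q):=q$ for $q\le n_k$, and $\pi(q):=\infty_j$ for $n_{j+1}<q\le n_j$. The map $\pi$ is nondecreasing, and
$$|v(q)-w(\pi(q))|\le\varepsilon_N:=\sup_{i>N}|y(i)|.$$
Hence $h(v)\le\mu+k\varepsilon_N$, and Lemma 1(v) gives (8).

*Step 2. The sequence.* Let $D_N$ be the closed convex hull of the vectors
$$\sum_{j=1}^{k+1}(-1)^{j-1}x_{n_j},\qquad n_1>\dots>n_{k+1}\ge N.$$
Put $D:=D_1$ and
$$F_N:=\iota_D+\big((h_N\circ A)\vee0\big),\qquad F:=\sup_NF_N=\iota_D+\big((h\circ A)\vee0\big).$$
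The images under $A$ of the generators of $D$ take only the values $0$ and $1$. So all coordinates, finite or not, of elements of $A(D^{[r]})$ lie in $[0,1]$.

*Step 3. Formula (4) holds at stage $k$.* Since $(s_n)$ is weakly Cauchy, the countable set $L:=\{s_n\mid n\in\mathbb N\}\cup\{u_1,\dots,u_r\}$ is $w^*$-compact in $c_0^{[r]}$ for $r\geq1$. The set
$$\Sigma_r:=\Big\{\sum_nc_ns_n+\sum_{j\le r}b_ju_j\ \Big|\ \sum|c_n|+\sum|b_j|\le1\Big\}$$
is the image of the unit ball of $C(L)^*=\ell_1(L)$ under an adjoint operator. Hence it is $w^*$-compact. By induction, $A(D^{[r]})\subset(k+1)\Sigma_r$. Thus (8) applies to every $w\in A(D^{[k]})$.

Consider a tuple $p$ occurring in (8). If $p_k\in\mathbb N$, then $a_p(w)\le\sup_Nh_N^{[k]}(w)$ by (7). Otherwise its $k$ entries lie in $\{\infty_0,\dots,\infty_{k-1}\}$, so either $p_1=\infty_0$ or two consecutive entries coincide. In both cases $a_p(w)\le-\frac12$. Hence $h^{[k]}(w)\le0\vee\sup_Nh_N^{[k]}(w)$, and Lemma 1(i) gives (4).

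*Step 4. Formula (4) fails at stage $k+1$.* Let $z:=\sum_{j=1}^{k+1}(-1)^{j-1}z_j$. If $x\in D_N$ and $q\le N$, then $(Ax)(q)$ equals $0$ for $k$ odd and $1$ for $k$ even. So $h_N\circ A\le-\frac12$ on $D_N$, and $F_N$ vanishes there. Lemma 1(v) gives $F_N^{[k+1]}(z)=0$ for all $N$.

On the other hand, $a_p(Az)=\frac12$ for $p=(\infty_1,\dots,\infty_k)$. Hence $F^{[k+1]}(z)\ge\frac12$ by (7). □

For order $1$ this recovers the example of [18] in the Banach space case.

## 5 The orders in $c_0$

**Proposition 4** *Let $1\le\xi<\omega_1$. There is a decreasing sequence of nonempty closed symmetric convex sets $K_N\subset B_{c_0}$ such that*
$$\bigcap_NK_N^{[\beta]}=\{0\}\quad(\beta\le\xi),\qquad\bigcap_NK_N^{[\xi+1]}\ne\{0\}.$$

*Proof* *Step 1. Construction.* We define a tree of finite strictly increasing sequences of positive integers, with ordinal labels $\ell$. The root has label $\ell(\emptyset):=\xi+1$. A node with label $0$ is terminal. If $\ell(s)=\gamma+1$, the children of $s$ are all the sequences $s^\frown n$ with $n>\max s$, where $\max\emptyset:=0$. They have label $\gamma$ if $\gamma$ is zero or a successor. If $\gamma$ is a limit, their labels form an increasing sequence of successor ordinals with supremum $\gamma$. Let $\Omega$ be the set of terminal nodes.

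Let $I$ be the countably infinite collection of nonempty finite sets $G$ of nonterminal nodes which are closed under initial segments and satisfy
$$s^\frown n'\in G,\quad s^\frown n^\frown m\in G\quad\Longrightarrow\quad n'<m.\tag{9}$$
Write $\max G$ for the largest integer occurring in $G$, or $0$ if there is none. We work in $X:=c_0(I)$.

For $t=s^\frown m\in\Omega$, let $x_t\in X$ be the characteristic function of the finite set
$$\{G\in I\mid s\in G,\ \max G<m\}.$$
Let $E:=\ell_1(\Omega)$, and let $S:E\to X$ be the contraction taking the unit vector at $t$ to $x_t$. For $V\subset\Omega$, let $P_V$ be the coordinate projection of $E$. For nonterminal $s$ and $N\geq\max s$, let $P_{s,N}$ be the projection corresponding to the terminal nodes which extend some $s^\frown n$ with $n>N$. Put
$$K_N:=\overline{SP_{\emptyset,N}(B_E)}.$$

*Step 2. If $\ell(s)>\beta$ and $u\in E^{[\beta]}$, then $\|SP_{s,N}u\|\to0$ as $N\to\infty$.*

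We use induction on $\beta$. The cases of zero and of limit ordinals are immediate. Assume the assertion for $\beta$, and let $\ell(s)>\beta+1$.

The identity $\|u\|=\|P_Vu\|+\|u-P_Vu\|$ holds at all stages. So, for $u\in E^{[\beta+1]}$, the sequence $(P_{s,N}u)_N$ is Cauchy, and its limit is fixed by every $P_{s,N}$. It is therefore enough to show that $Su=0$ when $u\in B_{E^{[\beta+1]}}$ is fixed by every $P_{s,N}$. Suppose not, and choose $\phi\in(X^{[\beta]})^*$ with $\phi(Su)>1$.

Take $N$ so large that $\ell(s^\frown n)>\beta$ for all $n>N$. By Goldstine's theorem there is $v\in B_{E^{[\beta]}}$ with $\phi(SP_{s,N}v)>1$. For $N<N'\le M$ we have
$$P_{s,N}=P_V+P_{s,N'}+\sum_{N<n\le N'}P_{s^\frown n,M},$$
where $V$ consists of the terminal nodes extending some $s^\frown n^\frown m$ with $N<n\le N'$ and $m\le M$. Apply the induction hypothesis first to $s$, and then to the finitely many nodes $s^\frown n$. It allows us to choose $N'$, and then $M$, so that $\phi(SP_Vv)>1$.

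Repeat the procedure with $M$ in place of $N$. We obtain disjoint sets $V_1,V_2,\dots$ and vectors $w_i=P_{V_i}w_i\in B_{E^{[\beta]}}$ with $\phi(Sw_i)>1$.

We claim that $x_t$ and $x_{t'}$ have disjoint supports if $t\in V_i$, $t'\in V_j$ and $i<j$. Indeed, $t$ extends some $s^\frown n^\frown m$, and $t'$ properly extends some $s^\frown n'$, with $m<n'$. Suppose that $G$ lies in both supports. Then $s^\frown n'\in G$. If $t\ne s^\frown n^\frown m$, then $s^\frown n^\frown m\in G$, contrary to (9). If $t=s^\frown n^\frown m$, then $n'\le\max G<m$, again a contradiction.

Consequently
$$\Big\|S\sum_{i\le k}P_{V_i}y\Big\|\le\max_{i\le k}\|P_{V_i}y\|$$
on $E$, and hence on $E^{[\beta]}$. Taking $y=w_1+\dots+w_k$ gives $k<\|\phi\|$ for every $k$, which is absurd.

*Step 3. The intersection is trivial up to stage $\xi$.* It suffices to consider successor ordinals $\beta\le\xi$. By $w^*$-compactness and induction, $K_N^{[\beta]}\subset SP_{\emptyset,N}(B_{E^{[\beta]}})$. If $y\in\bigcap_NK_N^{[\beta]}$, the sets
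$$\{u\in B_{E^{[\beta]}}\mid Su=y,\ P_{\emptyset,N}u=u\}$$
are nonempty, $w^*$-compact and decreasing. Applying Step 2 to a common point gives $y=0$.

*Step 4. The intersection is nontrivial at stage $\xi+1$.* Define recursively $z_t:=x_t$ for $t\in\Omega$, and $z_s:=\operatorname{Lim}_{\ell(s)}z_{s^\frown n}$ for nonterminal $s$. If the first entry of $s$ exceeds $N$, then $z_s\in K_N^{[\ell(s)]}$. Hence $z_\emptyset\in\bigcap_NK_N^{[\xi+1]}$.

We show that, for $G\in I$, every convex combination $z=\sum_s\theta_sz_s$ over the maximal nodes of $G$ has norm at least $1$. The case $G=\{\emptyset\}$ will complete the proof. We use induction on the largest label $\delta$ of a maximal node of $G$.

If $\delta=1$, then $z\in\ell_\infty(I)$ and $z(G)=1$. Let $\delta=\gamma+1>1$, and let $H$ be the set of maximal nodes with label $\delta$. Then $z=\operatorname{Lim}_\delta y_n$, where
$$y_n:=\sum_{s\in H}\theta_sz_{s^\frown n}+\sum_{s\notin H}\theta_sz_s\in X^{[\gamma]}\qquad(n>\max G).$$
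For a nonempty finite set $P$ of integers greater than $\max G$, put
$$G':=G\cup\{s^\frown n\mid s\in H,\ n\in P\}.$$
The new nodes are nonterminal. Moreover, $G'$ satisfies (9), because the nodes of $H$ have no grandchildren in $G'$ and the new entries exceed $\max G$. Thus $G'\in I$, and its maximal nodes have labels at most $\gamma$.

A convex combination of the $y_n$, $n\in P$, is a convex combination of the $z_s$ over the maximal nodes of $G'$. By the induction hypothesis it has norm at least $1$. Lemma 1(iii) gives $\|z\|\ge1$. □

**Proposition 5** *Let $X$ be a Banach space containing an isomorphic copy of $c_0$ or $\ell_1$. The orders of each of (1)–(3) on $X$ are exactly the countable successor ordinals.*

*Proof* The sequence $(\iota_{K_N})$ shows that $\xi+1\in O(c_0)$ for $1\le\xi<\omega_1$. Also $1\in O(c_0)$ by Proposition 3. A closed subspace of codimension two in $X$ still contains $c_0$ or $\ell_1$, and $c_0$ is a quotient of $\ell_1$. Apply Lemma 2 and Proposition 2. □

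Note that this covers every nonreflexive Banach lattice [12, Th. 1.c.5].

**Corollary 1** *Let $1\le\xi<\omega_1$. There is an equivalent norm on $c_0$ with a unit vector which is exposed in the unit ball of $c_0^{[\xi]}$, but is not extreme in the unit ball of $c_0^{[\xi+1]}$.*

*Proof* Put $\varphi:=\sum_N2^{-N}d_{K_N}$. This function is even and satisfies $\|\cdot\|-1\le\varphi\le\|\cdot\|$. So
$$B:=\{(x,t)\mid\varphi(x)+|t|\le1\}$$
is the unit ball of an equivalent norm on $c_0\times\mathbb R\cong c_0$. On $B^{[\xi]}$ we have $\varphi^{[\xi]}(x)+|t|\le1$. As in (5), $\varphi^{[\xi]}$ vanishes only on $\bigcap_NK_N^{[\xi]}=\{0\}$. Hence the last coordinate exposes $(0,1)$.

On the other hand, $K_N\times\{1-2^{-N}\}\subset B$ for every $N$. Therefore $(\pm z_\emptyset,1)\in B^{[\xi+1]}$. □

## 6 A nonreflexive space with finite orders only

For a finite sum $y=\sum a_ns_n$, put $|y|_1:=\sum|a_n|$ and $|y|_\infty:=\sup_p|y(p)|$. We consider two completions of $c_{00}$.

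The James space $J$ is the completion under
$$\|y\|:=\sup\Big(\sum_i\Big|\sum_{n\in I_i}a_n\Big|^2\Big)^{1/2},$$
the supremum being taken over finite families of disjoint intervals. It has codimension one in its bidual [9].

The space $Z$ is the completion under
$$\|y\|^2:=\sum_{n\ge1}\nu_n(y)^2,\qquad\nu_n(y):=\inf_{y'\in c_{00}}\big(2^{-n}|y'|_1+2^n|y-y'|_\infty\big).$$
This is an interpolation space of the kind used in [6, 15]. Since $\|s_n\|\le1$ and $\|y\|\ge|y|_\infty/2$, it is nonreflexive.

Let $X$ be either space. It has the following properties.

(E1) $\|\sum a_ns_{\pi(n)}\|\le\|\sum a_ns_n\|$ for every nondecreasing $\pi:\mathbb N\to\mathbb N$.

(E2) $\eta(\varepsilon):=\sup\{\|y\|\mid|y|_1\le2,\ |y|_\infty\le\varepsilon\}$ tends to $0$ as $\varepsilon\to0$.

For $J$, (E1) is clear, and (E2) follows from $\|y\|^2\le2|y|_1|y|_\infty$. For $Z$, (E1) holds because it holds for $|\cdot|_1$ and $|\cdot|_\infty$. Property (E2) follows from $\nu_n(y)\le\min(2^{-n}|y|_1,2^n|y|_\infty)$.

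Property (E1) expresses equal signs additivity in the sense of Brunel and Sucheston [3]. The description of higher duals through ordered families comes from Perrott [14] and Bellenot [2]. We give the details, because we need it for all Lipschitz convex functions and not only for the norm.

A *chain* in a normed space is a linearly ordered subset $\Lambda$ such that
$$\Big\|\sum b_j\lambda_j\Big\|=\Big\|\sum b_js_j\Big\|\qquad\text{whenever }\lambda_1<\dots<\lambda_k.$$
By (E1), $\Lambda_0:=\{s_1<s_2<\cdots\}$ is a chain. If $I_1<\dots<I_k$ are nonempty subsets of a chain, the norm is constant on $\sum b_j\operatorname{conv}I_j$, with value $\|\sum b_js_j\|$. One inequality follows from convexity and the other from (E1).

Every monotone net in a chain is weakly Cauchy. Otherwise some functional would oscillate along a monotone sequence $(\lambda_i)$. This is impossible, since
$$\Big\|\frac1m\sum_{i\le m}(\lambda_{2i}-\lambda_{2i-1})\Big\|\le\eta(1/m).$$

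For a linear order $\Lambda$, form $\Lambda'$ as follows. Insert a point immediately above each nonempty initial segment without a maximum. Insert a point immediately below each nonempty final segment without a minimum. If two points enter the same cut, place the former first. This operation commutes with reversal and with finite ordered sums.

If $\Lambda$ is a chain, identify the new points with the corresponding monotone $w^*$-limits in the bidual. A free ultrafilter on $\Lambda$ contains all the ends of one of these segments, so $\Lambda'=\overline\Lambda^{w^*}$. Taking singletons and sufficiently short ends gives the following property:

(S) For $\lambda_1<\dots<\lambda_k$ in $\Lambda'$, there are intervals $I_1<\dots<I_k$ of $\Lambda$ with $\lambda_j\in\overline{I_j}^{w^*}$.

By (S) and Lemma 1(iii), $\Lambda'$ is again a chain. In particular the identification is injective.

Define chains $\Lambda_\alpha\subset X^{[\alpha]}$ by $\Lambda_{\alpha+1}:=\Lambda_\alpha'$, with unions at limit ordinals. Put
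$$\Lambda_\alpha^\infty:=\Lambda_\alpha\setminus\Lambda_0,\qquad u_{\alpha+1}:=\operatorname{Lim}_{\alpha+1}s_n\in X^{[\alpha+1]}.$$
Then $\Lambda_0$ is an initial segment of $\Lambda_\alpha$, and $\Lambda_{\alpha+1}^\infty$ consists of $u_{\alpha+1}$ followed by $(\Lambda_\alpha^\infty)'$. In particular, $\Lambda_k^\infty=\{u_k<\dots<u_1\}$.

For $b\in\mathbb R$, define an order-preserving map $\tau_b$ of $\Gamma_L(X)$ into itself by $(\tau_bf)(y):=f^{**}(y+bu_1)$.

**Lemma 3** *Let $f\in\Gamma_L(X)$.*

(i) *$\tau_{b+b'}f\le\tau_{b'}\tau_bf$, with equality if $bb'\ge0$.*

(ii) *If $I_1>\dots>I_k$ are subsets of $\Lambda_\alpha^\infty$, $v_j\in\operatorname{conv}I_j$ and $y\in X$, then*
$$f^{[\alpha]}\Big(y+\sum b_jv_j\Big)=(\tau_{b_k}\cdots\tau_{b_1}f)(y)=f^{[k]}\Big(y+\sum b_ju_j\Big).$$

*Proof* Suppose that $K\subset X^{[\alpha]}$ is convex, $g\in\Gamma_L(X)$, and $f^{[\alpha]}(y+v)=g(y)$ for all $y\in X$ and $v\in K$. Then
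$$f^{[\alpha+1]}(y+v+bu_{\alpha+1})=(\tau_bg)(y)\qquad(y\in X,\ v\in\overline K^{w^*},\ b\in\mathbb R).\tag{10}$$
To obtain this, take biconjugates on $X\times X^{[\alpha]}$ in
$$f^{[\alpha]}(y+v)+\iota_{\overline K}(v)=g(y)+\iota_{\overline K}(v).$$
Then use Lemma 1(i) and the fact that the second adjoint of the inclusion $X\to X^{[\alpha]}$ sends $u_1$ to $u_{\alpha+1}$.

(i) By (10), $(\tau_{b'}\tau_bf)(y)=f^{[2]}(y+bu_1+b'u_2)$. A continuous affine minorant of $f$ takes the same value at this point as at $y+(b+b')u_1$. This proves the inequality. If $bb'\ge0$, the point lies between $y+(b+b')u_1$ and $y+(b+b')u_2$. At both ends $f^{[2]}$ equals $(\tau_{b+b'}f)(y)$, so convexity gives equality.

(ii) The second equality is a special case of the first, which we prove by induction on $\alpha$. We may assume that the sets $I_j$ are finite. Only the step from $\alpha$ to $\alpha+1$ requires an argument.

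Suppose first that $u_{\alpha+1}$ belongs to none of the $I_j$. By (S), there are subsets $H_1>\dots>H_k$ of $\Lambda_\alpha^\infty$ with $I_j\subset\overline{H_j}^{w^*}$. The induction hypothesis and (10), with $K=\sum b_j\operatorname{conv}H_j$, give
$$f^{[\alpha+1]}\Big(y+\sum b_jv_j+bu_{\alpha+1}\Big)=(\tau_b\tau_{b_k}\cdots\tau_{b_1}f)(y).\tag{11}$$
Take $b=0$.

If $I_k=\{u_{\alpha+1}\}$, use (11) with $k-1$ sets. In the remaining case, write $v_k=\theta v_k'+(1-\theta)u_{\alpha+1}$ with $v_k'\in\operatorname{conv}(I_k\setminus\{u_{\alpha+1}\})$. Then use (11) and (i). □

Let $L_\alpha$ be the closed linear span of $\Lambda_\alpha$ in $X^{[\alpha]}$, and let $W:=\overline{\operatorname{conv}}(\Lambda_0\cup-\Lambda_0)$.

**Lemma 4**

(i) *If an equi-Lipschitz sequence satisfies (4) at all finite stages, then (4) holds on $L_\alpha$ for every $\alpha$.*

(ii) *$\Lambda_\alpha\subset W^{[\alpha]}\subset L_\alpha$.*

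*Proof* (i) The equality holds on $\operatorname{span}\Lambda_\alpha$ by Lemma 3(ii), and both sides are Lipschitz.

(ii) The first inclusion is clear. Put $M:=\operatorname{conv}\Lambda_0$. Rounding the values of $y\in M$ down to multiples of $1/m$ produces an average of $m$ elements of $\Lambda_0$. By (E2), this average lies within $\eta(1/m)$ of $y$. Induction and $w^*$-compactness give, for $\alpha\ge1$,
$$M^{[\alpha]}\subset\tfrac1m(\Lambda_\alpha+\dots+\Lambda_\alpha)+\eta(1/m)B_{X^{[\alpha]}},\qquad W^{[\alpha]}\subset\operatorname{conv}\big(M^{[\alpha]}\cup-M^{[\alpha]}\big).$$
Let $m\to\infty$. □

**Proposition 6** *The orders of each of (1)–(3) on $Z$ are exactly the positive integers.*

*Proof* By Proposition 3 and Lemmas 2 and 4(i), it suffices to show that $L_\alpha=Z^{[\alpha]}$ for every $\alpha$.

Put $r_N:=(\sum_{n\ge N}\nu_n^2)^{1/2}$. Given $y\in c_{00}\cap B_Z$, write $y=y'+y''$ with
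$$2^{-N}|y'|_1+2^N|y''|_\infty\le2\nu_N(y).$$
Then $y'\in2^{N+1}W$, and
$$\nu_n(y'')\le2^{n-N+1}\nu_N(y)\quad(n\le N),\qquad\nu_n(y'')\le\nu_n(y)+2^{N-n+1}\nu_N(y)\quad(n>N).$$
Hence $\|y''\|\le r_N(y)+2\sqrt{5/3}\,\nu_N(y)\le4r_N(y)$. It follows that
$$d_{2^{N+1}W^{[\alpha]}}\le4r_N^{[\alpha]}\quad\text{on }B_{Z^{[\alpha]}}.$$

Let $Z_n$ be the completion of $(c_{00},\nu_n)$. The space $Z$ embeds diagonally and isometrically in $V:=(\bigoplus_nZ_n)_{\ell_2}$. By the duality of $\ell_2$-sums and induction, $V^{[\alpha]}$ is a dense subspace of $(\bigoplus_nZ_n^{[\alpha]})_{\ell_2}$. By Lemma 1(i), $r_N^{[\alpha]}(z)$ is the norm of the $N$-th tail of the image of $z$. It therefore tends to $0$, and Lemma 4(ii) gives $z\in L_\alpha$. □

## 7 The orders in the James space

**Proposition 7** *Let $X=J$. If one of (1)–(3) holds for all finite $\alpha$, then it holds for all $\alpha\le\omega^2+1$. Each of these formulas has order $\omega^2+2$ for suitable data.*

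*Proof* The closed span of $(s_n)_{n\ge3}$ is isometric to $J$ and has codimension two. By Lemma 2, it suffices to prove two statements. First, an equi-Lipschitz sequence satisfying (4) at all finite stages satisfies it at $\omega^2+1$. Second, $\omega^2+2\in O(J)$.

*Step 1. The stages up to $\omega^2$.* Write $\Lambda^{\mathrm{op}}$ for the reverse of an order $\Lambda$. Finitely many applications of $\Lambda\mapsto\Lambda'$ add finitely many points to $\omega$ or $\omega^{\mathrm{op}}$. After $\omega$ applications, each of these orders becomes $\omega+\omega^{\mathrm{op}}$. Thus, for $\alpha<\omega^2$, the chain $\Lambda_\alpha$ is a finite ordered sum of blocks of type $1$, $\omega$ or $\omega^{\mathrm{op}}$.

Suppose that $\alpha<\omega^2$ and $L_\alpha=J^{[\alpha]}$. Projections onto intervals are contractive, so the completion of $J^{[\alpha]}$ is the direct sum of the closed spans of these blocks. Each summand is isometric to $\mathbb R$ or $J$, since the norm formula is invariant under reversal. As $J^{**}=J\oplus\mathbb Ru_1$, the space $J^{[\alpha+1]}$ is spanned by this completion and the limits of the infinite blocks. Hence $L_{\alpha+1}=J^{[\alpha+1]}$. By induction,
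$$L_\alpha=J^{[\alpha]}\qquad(\alpha\le\omega^2).\tag{12}$$

From now on put
$$\alpha:=\omega^2+1,\qquad V:=J^{[\omega^2]},\qquad\Lambda:=\Lambda_{\omega^2},\qquad\Lambda^\infty:=\Lambda\setminus\Lambda_0.$$
Since $\omega+\omega^2=\omega^2$, we have $\Lambda\cong\Lambda+\Lambda^{\mathrm{op}}$. The right-hand side is isomorphic to its reverse, so $\Lambda\cong\Lambda+\Lambda$. Thus $\Lambda$ contains a copy of $\Lambda+1+\Lambda$, and by iteration a copy of $\mathbb Q$. The same is true of $\Lambda^\infty$, which contains a copy of $\Lambda$.

*Step 2. The dual of $V$.* For an interval $I\subset\Lambda$, let $\chi_I\in V^*$ equal $1$ on $I$ and $0$ on $\Lambda\setminus I$. For disjoint intervals,
$$\Big\|\sum c_i\chi_{I_i}\Big\|\le\Big(\sum c_i^2\Big)^{1/2}.\tag{13}$$
We claim that these functionals span a dense subspace of $V^*$. Let $z\in B_{V^{**}}$ annihilate them, and put $\rho(x):=\sup_I|\chi_I(x)|$.

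Let $\psi\in V^*$ satisfy $\psi\le\rho$. For $\lambda_1<\dots<\lambda_{2m}$ we have $\rho(\sum_i\pm(\lambda_{2i}-\lambda_{2i-1}))\le2$. So $\psi$ has bounded variation on $\Lambda$, and is a difference of two bounded nondecreasing functions.

If $\theta:\Lambda\to[0,1]$ is nondecreasing, put $\theta_m:=2^{-m}\lfloor2^m\theta\rfloor$. Then $\theta_{m+1}-\theta_m$ is $2^{-m-1}$ times a sum of at most $2^m$ functionals $\chi_I$ with disjoint intervals. By (13), $(\theta_m)$ converges in $V^*$. Hence $\psi$ belongs to the closed span of the $\chi_I$, and $\psi(z)=0$. This proves that $\rho^{**}(z)=0$.

Suppose that $\phi(z)>1$ for some $\phi\in V^*$. By Lemma 1(iv) and (12), there are $x\in\operatorname{span}\Lambda$ with $\|x\|<2$, $\phi(x)>1$ and $\rho(x)$ arbitrarily small. Choose such vectors $x_1,\dots,x_m$ successively, so that $|x_i|_1\rho(x_j)\le1/m$ for $i<j$. Here $|\cdot|_1$ is the sum of the absolute values of the coefficients. Expanding the squares in the norm gives
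$$\Big\|\sum_ix_i\Big\|^2\le\sum_i\|x_i\|^2+2\sum_{i<j}|x_i|_1\rho(x_j)\le5m.$$
Thus $m<\|\phi\|\sqrt{5m}$ for every $m$, a contradiction. So $z=0$, and the claim follows.

*Step 3. The stage $\omega^2+1$.* For a finite partition $\mathcal P$ of $\Lambda^\infty$ into intervals, choose a point in each interval. Let $Q_{\mathcal P}:V\to V$ fix $\Lambda_0$ and send each interval to its chosen point. This operator is a contraction by (E1).

By Lemma 3, $f^{[\omega^2]}\circ Q_{\mathcal P}\le f^{[\omega^2]}$ for every $f\in\Gamma_L(J)$. Consequently $f^{[\alpha]}\circ Q_{\mathcal P}^{**}\le f^{[\alpha]}$. The range of $Q_{\mathcal P}^{**}$ is contained in the span of $J$, $u_\alpha$ and the chosen points, and hence in $L_\alpha$.

For each interval $I$, we have $Q_{\mathcal P}^*\chi_I=\chi_I$ once $\mathcal P$ is fine enough. By Step 2, $Q_{\mathcal P}^{**}z\to z$ in the $w^*$-topology for every $z\in J^{[\alpha]}$.

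If $(F_n)$ is equi-Lipschitz and satisfies (4) at finite stages, Lemma 4(i) now gives
$$F^{[\alpha]}(z)\le\liminf_{\mathcal P}F^{[\alpha]}(Q_{\mathcal P}^{**}z)=\liminf_{\mathcal P}\sup_nF_n^{[\alpha]}(Q_{\mathcal P}^{**}z)\le\sup_nF_n^{[\alpha]}(z).$$
This proves the first statement.

*Step 4. A point outside $L_\alpha$.* We use a variant of Kiesswetter's function. Define $\theta$ on the $4$-adic rationals of $[0,1]$, starting with $\theta(0)=0$ and $\theta(1)=1$. Split the increment $\Delta$ over each $4$-adic interval into the increments $\Delta/2,\Delta/2,-\Delta/2,\Delta/2$ over its quarters. Then
$$\Delta_{n,i}:=\theta(i4^{-n})-\theta((i-1)4^{-n})=\pm2^{-n}.$$
An interval with $4$-adic endpoints is a union of $4$-adic intervals, at most six of each length. Hence $|\theta(q)-\theta(q')|\le c|q-q'|^{1/2}$ with $c:=24$.

Choose a strictly increasing family $(\lambda_q)_{q\in\mathbb Q\cap(0,1]}$ in $\Lambda^\infty$, and put
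$$w_n:=\sum_{i=1}^{4^n}\Delta_{n,i}\lambda_{i4^{-n}},\qquad w_\infty:=\operatorname{Lim}_\alpha w_n.$$
The Hölder estimate gives $\|w_n\|\le c$, so the limit exists.

Let $I_{n,i}$ be the smallest interval of $\Lambda$ containing the $\lambda_q$ with $(i-1)4^{-n}<q\le i4^{-n}$. The functional $\phi_n:=\sum_i\Delta_{n,i}\chi_{I_{n,i}}$ has norm at most $1$. It satisfies $\phi_n(w_r)=1$ for $r\ge n$, so $\phi_n(w_\infty)=1$. Also $|\phi_n|\le2^{-n}$ on $\Lambda$, and hence on $\Lambda_\alpha$. Therefore $d_{L_\alpha}(w_\infty)\ge1$.

Let $\sigma(y):=\sup_Ny(N)$, a continuous sublinear function on $J$. For $r\ge m$, the sum of the coefficients of $w_r-w_m$ over a final segment of $\Lambda$ has the form $\theta(q)-\theta(q')$ with $|q-q'|\le4^{-m}$. Lemmas 3(ii) and 1(v) give
$$\sigma^{[\omega^2]}\big(\pm(w_r-w_m)\big)\le c2^{-m}.$$
Put $\delta:=1/(2c)$, and choose $m$ so that $\varepsilon:=2^{-m-1}<\delta/2$. Then $w:=(w_\infty-w_m)/(2c)$ satisfies
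$$\|w\|\le1,\qquad d_{L_\alpha}(w)\ge\delta,\qquad\sigma^{[\alpha]}(\pm w)\le\varepsilon.$$
In particular, $|w(N)|\le\varepsilon$ for every $N$.

*Step 5. A sequence of order $\omega^2+2$.* On $J$ define
$$g_N(y):=y(N)+d_{2NW}(y),\qquad F_n:=\sigma\vee g_1\vee\dots\vee g_n.$$
These functions are equi-Lipschitz, and their supremum satisfies $F\le F_n+d_{2nW}$. By Lemma 4(ii), $d_{2nW^{[\beta]}}\to0$ pointwise on $L_\beta$. So (4) holds at all finite stages by (12), and at $\alpha$ by Step 3.

Consider $z:=w+u_1-u_{\alpha+1}\in J^{[\alpha+1]}$. Since $\sigma(s_n)=1$ and $\sigma(-s_n)=0$, sublinearity gives $\sigma^{[\alpha+1]}(z)\le1+\varepsilon$. Moreover, $z(N)=w(N)$ and $u_1-u_{\alpha+1}\in2W^{[\alpha+1]}$. Hence $g_N^{[\alpha+1]}(z)\le\varepsilon+\|w\|$, and so
$$\sup_nF_n^{[\alpha+1]}(z)\le1+\varepsilon.$$

On the other hand, let $v\in\operatorname{conv}\Lambda_0$ and choose $N$ with $v(N)=0$. Both $u_1-v$ and $2NW^{[\alpha]}$ lie in $L_\alpha$. Therefore
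$$F^{[\alpha]}(w+u_1-v)\ge g_N^{[\alpha]}(w+u_1-v)\ge1-\varepsilon+\delta.$$
Lemma 1(iii) yields $F^{[\alpha+1]}(z)\ge1-\varepsilon+\delta>1+\varepsilon$. Thus (4) first fails at $\alpha+1=\omega^2+2$. □

Note that the special role of $\omega^2$ for the spaces themselves was discovered by Bellenot [2]. He showed that the $\omega^2$-th dual of $J$ and the James function space embed in one another. Step 1 belongs to that analysis, and Step 2 is an analogue of the description of the dual of the James function space (see [11]). We do not know which ordinals greater than $\omega^2+2$ belong to $O(J)$.

## References

1. Behrends, E.: On the principle of local reflexivity. Studia Math. **100**, 109–128 (1991)
2. Bellenot, S.F.: Transfinite duals of quasireflexive Banach spaces. Trans. Am. Math. Soc. **273**, 551–577 (1982)
3. Brunel, A., Sucheston, L.: Equal signs additive sequences in Banach spaces. J. Funct. Anal. **21**, 286–304 (1976)
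4. Correa, R., Hantoute, A., López, M.A.: Convex regularization and subdifferential calculus. arXiv:2410.01436 (2024)
5. Correa, R., Hantoute, A., López, M.A.: Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026)
6. Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A.: Factoring weakly compact operators. J. Funct. Anal. **17**, 311–327 (1974)
7. Dutta, S., Rao, T.S.S.R.K.: On weak*-extreme points in Banach spaces. J. Convex Anal. **10**, 531–539 (2003)
8. Fitzpatrick, S.P., Simons, S.: On the pointwise maximum of convex functions. Proc. Am. Math. Soc. **128**, 3553–3561 (2000)
9. James, R.C.: Bases and reflexivity of Banach spaces. Ann. Math. **52**, 518–527 (1950)
10. James, R.C.: Weak compactness and reflexivity. Israel J. Math. **2**, 101–119 (1964)
11. Lindenstrauss, J., Stegall, C.: Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable. Studia Math. **54**, 81–105 (1975)
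12. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II. Springer, Berlin (1979)
13. Ostrovskii, M.I.: Weak* closures and derived sets for convex sets in dual Banach spaces. arXiv:2112.04670 (2021)
14. Perrott, J.C.B.: Transfinite duals of Banach spaces and ergodic super-properties equivalent to super-reflexivity. Q. J. Math. Oxford (2) **30**, 99–111 (1979)
15. Pisier, G., Xu, Q.: Random series in the real interpolation spaces between the spaces $v_p$. In: Lecture Notes in Math. 1267, pp. 185–209. Springer, Berlin (1987)
16. Rockafellar, R.T.: On the maximal monotonicity of subdifferential mappings. Pac. J. Math. **33**, 209–216 (1970)
17. Silber, Z.: Weak* derived sets of convex sets in duals of non-reflexive spaces. arXiv:2101.10684 (2021)
18. Zălinescu, C.: Slice convergence for some classes of convex functions. J. Nonlinear Convex Anal. **4**, 185–214 (2003)
19. Zălinescu, C.: On the second conjugate of several convex functions in general normed vector spaces. J. Glob. Optim. **40**, 475–487 (2008)
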